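# Optimal approximation of convex risk measures by smooth risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient algorithms have non-asymptotic guarantees for smooth risk measures, but many risk measures in use are not smooth. We ask how far a risk measure can be from a smooth one. We show that every law-invariant convex risk measure is within $\delta$ of a convex risk measure whose policy gradient is $O(1/\delta)$-Lipschitz on every discounted Markov decision process. Coherence is preserved, and the constant is uniform over risk measures, policy dimensions and episode lengths. A lower bound matches it up to an absolute factor. For Lipschitz risk measures that need not be convex, the optimal order is $\delta^{-1}\log(1/\delta)$. As applications, we treat distortion risk measures and all coherent risk measures that can be estimated uniformly from samples.

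## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected cumulative reward in a Markov decision process (MDP) by a risk measure. Vijayan and Prashanth [2023] call a risk measure *smooth* if its gradient in the policy parameter is Lipschitz, and give template algorithms for an abstract smooth risk measure (SRM). Their examples are the mean-variance measure and distortion risk measures (DRMs) whose distortion has two bounded derivatives, both under a cap on the episode length. For conditional value at risk (CVaR), they suggest smoothing the distortion function.

In this paper, we ask how large the class of SRMs is. Given an arbitrary risk measure, is there another one, uniformly close to it and obeying the same axioms, that is smooth on all MDPs at once? How small can its smoothness constant be?

Smoothing the distortion does not answer this question. A coherent risk measure is a supremum of DRMs, and a supremum of smooth functions has kinks. The DRMs involved may also weight arbitrarily rare events, so their distortions have no common bound on the derivative.

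Our contributions are as follows. First, we construct a $\delta$-approximation of any convex risk measure that has smoothness constant $O(1/\delta)$ and preserves convexity and coherence. The constant is the same for all convex risk measures and needs no cap on the episode length. Second, we show that it is optimal jointly in the accuracy, the horizon and the score bound. Third, we show that dropping convexity, while keeping Lipschitz continuity, costs exactly a factor $\log(1/\delta)$. Finally, we identify the coherent risk measures that can be approximated by ones meeting all the hypotheses of the template algorithms.

**Related work.** Tamar et al. [2015] give a policy gradient theorem for coherent risk measures, with asymptotic guarantees. Existing smoothness bounds assume bounded derivatives of the distortion [Vijayan and Prashanth, 2023; Pachal et al., 2025; Lepel and Barakat, 2026] or, for expectiles, a bounded density of the return [Patel et al., 2026].

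Three kinds of smoothing are known.

- *In the parameter.* Random perturbation costs a factor $\sqrt d$ in dimension $d$ [Duchi et al., 2012], and efficient black-box smoothers cannot avoid dimension dependence [Kornowski and Shamir, 2022]. The regularization of Lasry and Lions [1986] avoids it, but needs global optimization over the parameter. Neither produces a risk measure.
- *In the random variable.* Epi-regularization and Moreau envelopes [Kouri and Surowiec, 2020; Mehta et al., 2023] smooth the dependence on outcomes, whereas a policy changes probabilities. They give up positive homogeneity, and their error bounds grow with the size of the dual densities.
- *By mini-batching.* The expected risk of an empirical distribution stays coherent and is polynomial in the probabilities [Levy et al., 2020; Dentcheva and Ruszczyński, 2023]. The batch size needed depends on the risk measure, and for some coherent measures no batch size suffices (cf. Kania [2026]).

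Our construction adapts the Lasry–Lions idea to the log-odds of the return distribution. To the best of our knowledge, no earlier smoothing has constants that are uniform over coherent risk measures.

Section 2 fixes the setting, and Section 3 describes the construction. Section 4 states the bounds, Section 5 applies them, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We consider an MDP with finite state and action spaces, rewards bounded by $r_{\max}$ in absolute value, and discount factor $\gamma\in(0,1)$. An episode has length $T\le M_e$, where we allow $M_e=\infty$. The return of the policy $\pi_\theta$, $\theta\in\mathbb R^d$, is $R^\theta=\sum_{t<T}\gamma^t r(S_t,A_t,S_{t+1})$. Put
$$H=\sum_{t<M_e}\gamma^t\le\min\Big\{M_e,\frac1{1-\gamma}\Big\},\qquad M_r=r_{\max}H,\qquad Q_\theta(x)=\mathbb P(R^\theta>x).$$
Thus $|R^\theta|\le M_r$. A *bandit* is an MDP with $M_e=1$. Every policy class in this paper is positive and satisfies the following assumption.

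**(A1)** $\|\nabla\log\pi_\theta(a|s)\|\le M_d$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$ for all $\theta,s,a$.

A *risk measure* is a real functional $\rho$ on the bounded random variables of a standard atomless probability space that is law invariant, nondecreasing, and satisfies $\rho(X+c)=\rho(X)+c$. It follows that $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$. It is *coherent* if it is also convex and positively homogeneous. We write $\rho(\theta)$ for $\rho(R^\theta)$. The risk-averse objective $-\rho(-R^\theta)$ is handled by negating the rewards.

**Definition 1.** A risk measure is *$L$-smooth* on an MDP with a given policy class if $\theta\mapsto\rho(\theta)$ is differentiable and its gradient is $L$-Lipschitz.

A *distortion* is a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its DRM is
$$\rho_g(X)=-M+\int_{-M}^{M}g(\mathbb P(X>x))\,dx\qquad(M\ge\|X\|_\infty).$$
CVaR at level $\alpha$ corresponds to $g(s)=\min\{1,s/\alpha\}$. Let $\mathcal G$ be the set of concave distortions, with a jump at $0$ allowed. For $g\in\mathcal G$, the measure $\rho_g$ is coherent.

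A *penalty* is a function $\beta:\mathcal G\to\mathbb R\cup\{\infty\}$ that is convex, bounded below, not identically infinite, and lower semicontinuous along pointwise convergent sequences. Every convex risk measure has the representation
$$\rho(X)=\sup_{g\in\mathcal G}\{\rho_g(X)-\beta(g)\}\tag{1}$$
with the penalty $\beta(g)=\sup_X\{\rho_g(X)-\rho(X)\}$ [Kusuoka, 2001; Frittelli and Rosazza Gianin, 2005; Jouini et al., 2006]. For coherent $\rho$, this penalty takes only the values $0$ and $\infty$. Any penalty satisfying (1) may be used below. When $\rho=\rho_{g_0}$ with $g_0\in\mathcal G$, we use the one that is $0$ at $g_0$ and $\infty$ elsewhere.

Finally, $\sigma(u)=1/(1+e^{-u})$.

## 3 Smoothing template

Fix $\delta\in(0,1]$ and put $n=3/\delta$. We transform each $g\in\mathcal G$ in two steps.

1. *Averaging.* Let $B$ have density $nb^{n-1}$ on $[0,1]$, and set
$$\bar g(s)=\mathbb E[g(sB)]+(1-\mathbb E[g(B)])\,s.\tag{2}$$
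2. *Penalized change of odds.* Set $\tilde g(0)=0$ and, for $s>0$,
$$\tilde g(s)=\min_{a\in[0,1]}\Big\{\bar g\Big(\frac{s}{s+a(1-s)}\Big)+\frac{a^{2n}}{2n}\Big\}.\tag{3}$$

The smoothed risk measure is
$$\rho_\delta(X)=\sup_{g\in\mathcal G}\{\rho_{\tilde g}(X)-\beta(g)\}.\tag{4}$$

The first step removes the kinks of each distortion, and the second removes the kinks created by the supremum. The second step can do this because (3) is convex in $a^n$ and affine in $g$, so the minimum commutes with the supremum in (4). In particular, evaluating $\rho_\delta$ at an empirical distribution is a convex–concave saddle problem. For a DRM it splits into scalar convex problems.

## 4 Main results

### 4.1 Bounds for convex risk measures

The proofs for this subsection are in Appendix A.

**Theorem 1 (Upper bound).** *Let $\rho$ be a convex risk measure and $\delta\in(0,1]$. Then $\rho_\delta$ is a convex risk measure, and*
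$$|\rho_\delta(X)-\rho(X)|\le\delta\|X\|_\infty\quad\text{for all }X.$$
*It is coherent if $\rho$ is, and it is a DRM if $\rho=\rho_{g_0}$ with $g_0\in\mathcal G$. On every MDP, under (A1), $\rho_\delta(\theta)$ is $L_\rho$-Lipschitz and $L_{\rho'}$-smooth, where*
$$L_\rho=4M_rHM_d,\qquad L_{\rho'}=4M_rHM_h+\frac{120\,M_rH^2M_d^2}{\delta}.$$

**Remark 1.** Without an episode cap,
$$L_{\rho'}=\frac{4r_{\max}M_h}{(1-\gamma)^2}+\frac{120\,r_{\max}M_d^2}{\delta(1-\gamma)^3}.$$
Apart from $1/\delta$, this is the order of the bound of Zhang et al. [2020] for the expected return. Letting $\delta\to0$ also shows that every convex risk measure is itself $L_\rho$-Lipschitz in $\theta$. For CVaR, neither constant involves the level.

**Theorem 2 (Lower bound).** *Fix any $\gamma$, $M_e$, $r_{\max}$ and $M_d$. There are an MDP, a Gibbs policy class with $d=1$ and $M_h=M_d^2/4$, and a CVaR $\rho$ with the following property. If $\delta\le1/32$, and $f:\mathbb R\to\mathbb R$ has an $L$-Lipschitz derivative and satisfies $\sup_\theta|f(\theta)-\rho(\theta)|\le\delta M_r$, then*
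$$L\ge\frac{M_rH^2M_d^2}{4096\,\delta}.$$

**Remark 2.** For this policy class, Theorem 1 gives $L_{\rho'}\le121M_rH^2M_d^2/\delta$. The function $f$ need not come from a risk measure and may be tailored to the MDP. Requiring one coherent approximation for all MDPs therefore costs only an absolute factor in the worst case.

Uniform closeness alone does not relate the gradient of $\rho_\delta$ to $\rho$. The next result does so, with a curvature constant that is independent of $\delta$:
$$L_0=4M_rHM_h+8M_rH^2M_d^2.$$
From here on, integrals involving derivatives of a distortion are taken over $\{x:0<Q_\theta(x)<1\}$.

**Proposition 1.** *Let $M_e<\infty$. At $X=R^\theta$, the supremum in (4) is attained. Any maximizer $g$ satisfies*
$$\nabla\rho_\delta(\theta)=\int\tilde g'(Q_\theta(x))\nabla Q_\theta(x)\,dx,\qquad \rho_g(\theta)-\beta(g)\ge\rho(\theta)-2\delta M_r,$$
*and, for all $\theta'$,*
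$$\rho_g(\theta')\le\rho_g(\theta)+2\delta M_r+\langle\nabla\rho_\delta(\theta),\theta'-\theta\rangle+\tfrac{L_0}{2}\|\theta'-\theta\|^2.\tag{5}$$

Thus a stationary point of $\rho_\delta$ is nearly stationary for a DRM that nearly attains the supremum in (1).

### 4.2 Bounds without convexity

Some hypothesis is needed. On a two-armed bandit with rewards $\pm1$, value at risk jumps by $2$, so no continuous function approximates it with error below $1$.

Call a risk measure *$K$-Lipschitz* if $\rho(\theta)$ is $KM_d$-Lipschitz on every bandit with $r_{\max}=2$. By Remark 1, convex risk measures are $8$-Lipschitz. The following theorem is proved in Appendix B.

**Theorem 3.**

*(i) Let $\rho$ be a $K$-Lipschitz risk measure and $\delta\in(0,1]$. There is a risk measure within $\delta$ of $\rho$ on $\{\|X\|_\infty\le1\}$ that is $L$-smooth on every MDP with $M_r\le1$ and $M_e<\infty$, where*
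$$L=K(2M_eM_h+6M_e^2M_d^2)+\frac{32K^2M_e^2M_d^2\log(17/\delta)}{\delta}.$$

*(ii) There is a $2$-Lipschitz risk measure $\rho$ with the following property. Let $\delta\le1/64$. If a law-invariant functional is within $\delta$ of $\rho$ on $\{\|X\|_\infty\le1\}$, and is $L$-smooth on every bandit with $d=1$, $M_r=1$, $M_d=3$ and $M_h=9$, then*
$$L\ge\frac{\lfloor\log_4(1/\delta)\rfloor-2}{160\,\delta}.$$

**Remark 3.** The optimal order for Lipschitz risk measures is therefore $\delta^{-1}\log(1/\delta)$. In particular, the rate in Theorem 1 does not follow from Lipschitz continuity alone.

## 5 Applications

### 5.1 Distortion risk measures

For a DRM, Proposition 1 gives near-stationarity of the original objective, in the sense of Davis and Drusvyatskiy [2019].

**Corollary 1.** *Let $\rho=\rho_g$ with $g\in\mathcal G$, and let $M_e<\infty$. For every $\theta$ there is a point $\hat\theta$ at which $2L_0(\hat\theta-\theta)$ is a Fréchet supergradient of $\rho_g$, and*
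$$\|2L_0(\hat\theta-\theta)\|^2\le16\|\nabla\rho_\delta(\theta)\|^2+32\,\delta M_rL_0.$$

*Proof.* Let $\hat\theta$ maximize $\rho_g(\cdot)-L_0\|\cdot-\theta\|^2$. Optimality gives the supergradient. With $D=\|\hat\theta-\theta\|$ and $\varepsilon=\|\nabla\rho_\delta(\theta)\|$, inequality (5) gives
$$L_0D^2\le\rho_g(\hat\theta)-\rho_g(\theta)\le2\delta M_r+\varepsilon D+L_0D^2/2.$$
Now use $\varepsilon D\le\varepsilon^2/L_0+L_0D^2/4$. ∎

Some distortions with unbounded derivatives need no smoothing at all. The next result is proved in Appendix C.

**Proposition 2.** *Let $g$ be a distortion that is twice differentiable on $(0,1)$. Suppose that, for some $h\in\mathcal G$ differentiable on $(0,1)$,*
$$g'(s)+s(1-s)|g''(s)|\le\kappa\,(h'(s)+h'(1-s)),\qquad 0<s<1.$$
*Then $\rho_g$ is $2\kappa(L_0+16M_rH^2M_d^2)$-smooth on every MDP.*

**Remark 4.** The choice $h(s)=s$ removes the episode cap from the DRM smoothness bound of Vijayan and Prashanth [2023]. The choice $h(s)=s^\lambda$ covers the proportional hazard distortion $s^\lambda$, $0<\lambda<1$. For $\lambda\in[1/2,1)$, it also covers the prospect-theory weight $s^\lambda/(s^\lambda+(1-s)^\lambda)^{1/\lambda}$ of Tversky and Kahneman [1992], whose $i$th derivative is $O((s(1-s))^{\lambda-i})$ for $i=1,2$.

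### 5.2 Coherent risk measures

The template algorithms also need a risk estimator with mean-square error at most $C_1/m$ from $m$ episodes. Let $\rho$ be coherent and $M_e<\infty$. The risk of a Bernoulli$(s)$ variable is
$$c(s)=\sup\{g(s):\beta(g)=0\}.$$

Suppose $c(0+)>0$. Then no functional within less than $c(0+)/2$ of $\rho$ on Bernoulli laws has such an estimator for all MDPs, because $m$ samples cannot distinguish Bernoulli$(0)$ from Bernoulli$(s)$ as $s\to0$ (cf. Kania [2026, Theorem C]). We now show that this is the only obstruction.

#### 5.2.1 Risk estimation

Assume $c(0+)=0$, and choose $\alpha\in(0,1]$ with $c(\alpha)\le\delta$. We first apply the tail floor of Kania [2026]: each $g$ with $\beta(g)=0$ is replaced on $[0,\alpha]$ by its chord. Let $\rho_{\delta,\alpha}$ be the result of applying (4) to this family.

Given $m$ episodes with returns $R_i$, put
$$\hat Q(x)=\min\Big\{1,\frac1m\sum_{i=1}^m\psi_i\mathbf 1\{R_i>x\}\Big\},\qquad -M_r\le x<M_r.$$
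On-policy, $\psi_i=1$ and we set $M_s=1$. Off-policy, $\psi_i$ is the importance sampling ratio, assumed to be at most $M_s$. Let $\hat\rho_m(\theta)$ be the value of $\rho_{\delta,\alpha}$ at the law on $[-M_r,M_r]$ with tail function $\hat Q$. The following lemma is proved in Appendix C.

**Lemma 1.** *The measure $\rho_{\delta,\alpha}$ is coherent, is within $3\delta\|X\|_\infty$ of $\rho$, and has the constants $L_\rho,L_{\rho'}$ of Theorem 1. Moreover,*
$$\mathbb E|\hat\rho_m(\theta)-\rho_{\delta,\alpha}(\theta)|^2\le\frac{C_1}{m},\qquad C_1=\frac{64M_r^2M_s}{\alpha}.$$

#### 5.2.2 Convergence analysis

**Corollary 2.** *Run OnP-SF or OffP-SF of Vijayan and Prashanth [2023] on $\rho_{\delta,\alpha}$ for $N$ iterations, with step size $N^{-1/2}$, perturbation $N^{-1/4}$, $\sqrt N$ directions and $m=N$. The output $\theta_R$ satisfies*
$$\mathbb E\|\nabla\rho_{\delta,\alpha}(\theta_R)\|^2\le\frac{4M_r+3d^2\big(L_\rho^2L_{\rho'}+C_1+16e^2L_\rho^2+L_{\rho'}^2/4\big)}{\sqrt N}+\frac{3d^2L_{\rho'}C_1}{2N}.$$

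*Proof.* Their Theorem 1 gives this bound, with twice the initial optimality gap in place of $4M_r$, for any $L_\rho$-Lipschitz and $L_{\rho'}$-smooth objective estimated with mean-square error $C_1/m$. Lemma 1 verifies these hypotheses, and the gap is at most $2M_r$. ∎

## 6 Conclusions

Smooth risk measures are dense among convex risk measures and among coherent ones. Accuracy $\delta$ costs a smoothness constant of order $1/\delta$, however heavily the risk measure weights rare events. Without convexity, an extra logarithm is necessary and sufficient.

Our optimality claims concern the smoothness constant. Corollary 2 concerns the smoothed objective, and we have not optimized its episode count. It remains open whether a coherent smoothing with uniform constants can also have an $O(\delta^{-2})$-Lipschitz Hessian, which would be useful for policy Newton methods.

## A Results for the smoothing template

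### A.1 A criterion for smoothness

Write $\Delta_yf(x)=f(x+y)+f(x-y)-2f(x)$. The following fact is classical.

**Lemma 2.** *Let $f:\mathbb R^d\to\mathbb R$ be continuous. If $\limsup_{\tau\to0}\tau^{-2}\Delta_{\tau v}f(\theta)\le L$ for all $\theta$ and all unit vectors $v$, then $f-\frac L2\|\cdot\|^2$ is concave. If the same holds for $-f$, then $f$ is $L$-smooth.*

*Proof.* Suppose concavity fails. Then for some $L'>L$, the function $f-\frac{L'}2\|\cdot\|^2$ minus an affine function has an interior minimum on a segment. Its second differences along the segment are nonnegative there, a contradiction.

For the second claim, the mollifications of $f$ have Hessians between $-LI$ and $LI$, and they converge to $f$ locally uniformly. Such limits preserve $L$-smoothness. ∎

### A.2 Derivatives of the tail function

The next lemma bounds the derivatives of $Q_\theta$ against the slope of an arbitrary concave distortion. It is the reason our constants do not depend on the risk measure.

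**Lemma 3.** *Let $M_e<\infty$, and let $h\in\mathcal G$ be differentiable on $(0,1)$. Write $Q=Q_\theta$, and let dots denote derivatives in $\theta$ along a unit vector $v$. Then*
$$\int h'(Q)|\dot Q|\,dx\le4M_rHM_d,\qquad\int h'(Q)|\ddot Q|\,dx\le L_0,$$
$$\int\frac{h'(Q)\,\dot Q^2}{Q(1-Q)}\,dx\le16M_rH^2M_d^2.$$

*Proof.* Let $\mathcal F_t$ be generated by $S_0,A_0,\dots,S_t$. For $t<T$, put
$$\xi_t=v^\top\nabla\log\pi_\theta(A_t|S_t),\qquad\chi_t=v^\top\nabla^2\log\pi_\theta(A_t|S_t)\,v+\xi_t^2+2\xi_t\sum_{i<t}\xi_i,$$
and set both to zero for $t\ge T$. Differentiating $\sum_a\pi_\theta(a|s)=1$ once and twice shows that both have mean zero given $\mathcal F_t$. By (A1), $|\xi_t|\le M_d$ and $|\chi_t|\le M_h+(2t+1)M_d^2$.

Fix $x$ and let $I=\mathbf 1\{R^\theta>x\}$. There are finitely many episodes, so differentiating their probabilities gives
$$\dot Q=\sum_t\mathbb E[I\xi_t],\qquad\ddot Q=\sum_t\mathbb E[I\chi_t].$$
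All sums run over $t<M_e$. Put $P_t=\mathbb E[I\mid\mathcal F_t]$ and $D_t(x)=\mathbb E[P_t(1-P_t)]$. In the $t$th terms we may replace $I$ by $I-P_t$, and $\mathbb E|I-P_t|=2D_t$. Together with Jensen's inequality, this gives
$$|\dot Q|\le2M_d\sum_tD_t,\qquad|\ddot Q|\le2\sum_t\big(M_h+(2t+1)M_d^2\big)D_t,\qquad D_t\le Q(1-Q).\tag{6}$$
Square the first bound, and in each product $D_iD_t$ bound the factor with the smaller index by $Q(1-Q)$:
$$\dot Q^2\le4M_d^2\,Q(1-Q)\sum_t(2t+1)D_t.\tag{7}$$

Given $\mathcal F_t$, the return lies in an interval of length $b_t=2\gamma^tM_r$. If $R'$ is a conditionally independent copy of $R^\theta$ given $\mathcal F_t$, then
$$D_t(x)=\mathbb P(R'\le x<R^\theta)\le Q(x)-Q(x+b_t).$$
Concavity of $h$ now yields
$$h'(Q(x))\,D_t(x)\le h(Q(x))-h(Q(x+b_t)).$$
The right side is nonnegative on $\mathbb R$, and its integral is $b_t$ because $h\circ Q$ decreases from $1$ to $0$. Hence
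$$\int h'(Q)D_t\,dx\le2\gamma^tM_r.$$
Combine this with (6) and (7), using $\sum_t\gamma^t=H$ and $\sum_t(2t+1)\gamma^t\le2\sum_t(t+1)\gamma^t\le2H^2$. ∎

### A.3 Properties of the smoothed distortions

**Lemma 4.** *Let $g\in\mathcal G$. Then $\bar g,\tilde g\in\mathcal G$ and $|\tilde g-g|\le\delta/2$. The function $f_g(y)=\bar g\big(1/(1+y^{1/n})\big)$ is continuous and convex on $[0,\infty)$, and it is affine in $g$. Moreover,*
$$\tilde g(\sigma(u))=\min_{z\in[0,1]}\Big\{f_g(ze^{-nu})+\frac{z^2}{2n}\Big\},\tag{8}$$
*and the expression in braces is nondecreasing for $z\ge1$.*

*Proof.* By (2), $\bar g$ belongs to $\mathcal G$ and is affine in $g$. Since $Bg(s)\le g(sB)\le g(s)$ and $\mathbb EB=n/(n+1)$, we have
$$-\tfrac1{n+1}\le\mathbb E[g(sB)]-g(s)\le0,\qquad0\le1-\mathbb E[g(B)]\le\tfrac1{n+1}.$$
So $|\bar g-g|\le1/n$.

For $a\in[0,1]$, the map $s\mapsto s/(a+(1-a)s)$ is concave, nondecreasing and at least $s$ on $(0,1]$. Thus $\tilde g$ is a minimum of nonnegative concave nondecreasing functions there. Also $\tilde g(1)=1$, so $\tilde g\in\mathcal G$. We have $\tilde g\ge\bar g$, and taking $a=1$ gives $\tilde g\le\bar g+1/(2n)$. Hence $|\tilde g-g|\le3/(2n)=\delta/2$.

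For $0<s<1$,
$$s^{n+1}\bar g'(s)=n\int_0^st^ng'(t)\,dt+(1-\mathbb E[g(B)])\,s^{n+1},$$
which is nondecreasing in $s$. With $s=1/(1+y^{1/n})$,
$$-f_g'(y)=\frac{s(1-s)\,\bar g'(s)}{ny}=\frac{s^{n+1}\bar g'(s)}{n(1-s)^{n-1}}.$$
The last expression is nondecreasing in $s$, and so nonincreasing in $y$. Hence $f_g$ is convex. It is continuous at $0$ because $\bar g$ is continuous at $1$.

Equation (8) is (3) with $z=a^n$. Finally, $s\bar g'(s)\le\bar g(s)\le1$ gives $-yf_g'(y)\le1/n$. The $z$-derivative of the expression in braces is therefore at least $(z-1/z)/n$. ∎

The next lemma shows that the supremum in (4) has no kinks.

**Lemma 5.** *Let $\beta$ be a penalty, let $w_1,\dots,w_k>0$, and put*
$$\Psi(u)=\sup_{g\in\mathcal G}\Big\{\sum_jw_j\tilde g(\sigma(u_j))-\beta(g)\Big\},\qquad u\in\mathbb R^k.$$
*Then $\Psi$ is differentiable, and for all $u,\nu\in\mathbb R^k$,*
$$\sum_j\partial_j\Psi(u)\frac{1-e^{-2n\nu_j}}{2n}\le\Psi(u+\nu)-\Psi(u)\le\sum_j\partial_j\Psi(u)\frac{e^{2n\nu_j}-1}{2n}.\tag{9}$$
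*Each $\tilde g$ is differentiable on $(0,1)$. The supremum is attained, and any maximizer $g$ satisfies*
$$\partial_j\Psi(u)=w_j\,\tilde g'(s_j)\,s_j(1-s_j),\qquad s_j=\sigma(u_j).\tag{10}$$

*Proof.* Insert (8) into the definition of $\Psi$. The resulting function of $(z,g)$ is convex and continuous in $z$ on the compact set $[0,1]^k$, and concave in $g$ on the convex set $\{\beta<\infty\}$. Under these conditions, the minimax theorem of Fan [1953] allows us to exchange the supremum and the minimum.

By the last claim of Lemma 4, we may then let $z$ range over $[0,\infty)^k$. Substituting $y_j=z_je^{-nu_j}$ gives
$$\Psi(u)=\inf_{y\ge0}\Big\{F(y)+\frac1{2n}\sum_jw_jy_j^2e^{2nu_j}\Big\},\qquad F(y)=\sup_g\Big\{\sum_jw_jf_g(y_j)-\beta(g)\Big\},$$
where $F$ is finite and convex.

As a function of $(e^{2nu_j})_j$, this is an infimum of affine functions, so it is concave. As a function of $b=(e^{-2nu_j})_j$, it is convex, because $y_j^2/b_j$ is jointly convex and partial minimization preserves convexity.

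A supergradient of the first function gives the upper bound in (9), with some coefficients in place of $\partial_j\Psi(u)$. A subgradient of the second gives the lower bound, with possibly different coefficients. Letting $\nu\to0$ in every direction shows that the two coefficient vectors coincide. Thus $\Psi$ is differentiable and (9) holds.

The case where $k=1$ and $\beta$ is finite at a single point shows that each $\tilde g$ is differentiable.

By Helly's theorem, $\mathcal G$ is sequentially compact under pointwise convergence. Along convergent sequences, $\bar g(s)$ converges by bounded convergence, so $g\mapsto\tilde g(s)$ is upper semicontinuous. A maximizer $g$ therefore exists. The differentiable function $u'\mapsto\sum_jw_j\tilde g(\sigma(u'_j))-\beta(g)$ touches $\Psi$ from below at $u$, which gives (10). ∎

### A.4 Proofs of Theorem 1 and Proposition 1

*Proof (Theorem 1).* By Lemma 4, each $\rho_{\tilde g}$ is coherent, and $|\rho_{\tilde g}(X)-\rho_g(X)|\le\delta\|X\|_\infty$. The structural claims and the error bound follow from (1) and (4).

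Let $M_e<\infty$. The support $x_0<\dots<x_k$ of $R^\theta$ is finite and does not depend on $\theta$. If $k=0$, the objective is constant. Otherwise put
$$w_j=x_j-x_{j-1},\qquad s_j=Q_\theta(x_{j-1})\in(0,1),\qquad u_j=\sigma^{-1}(s_j).$$
Then $\rho_\delta(\theta)=x_0+\Psi(u(\theta))$. Let $g$ be a maximizer at $\theta$. By (10),
$$\nabla\rho_\delta(\theta)=\int\tilde g'(Q_\theta)\nabla Q_\theta\,dx=\nabla\rho_{\tilde g}(\theta).\tag{11}$$
Lemma 3 with $h=\tilde g$ bounds the norm of this vector by $L_\rho$.

Along a unit vector $v$,
$$\dot u_j=\frac{\dot s_j}{s_j(1-s_j)},\qquad\ddot u_j=\frac{\ddot s_j}{s_j(1-s_j)}-(1-2s_j)\dot u_j^2.\tag{12}$$
Apply (9) with $\nu=u(\theta\pm\tau v)-u(\theta)=\pm\tau\dot u+\frac12\tau^2\ddot u+o(\tau^2)$, and add the results for the two signs. Using (10), (12) and Lemma 3,
$$\begin{aligned}\limsup_{\tau\to0}\frac{|\Delta_{\tau v}\rho_\delta(\theta)|}{\tau^2}&\le\sum_j\partial_j\Psi(u)\big(|\ddot u_j|+2n\dot u_j^2\big)\\&\le\int\tilde g'(Q)|\ddot Q|\,dx+(2n+1)\int\frac{\tilde g'(Q)\dot Q^2}{Q(1-Q)}\,dx\\&\le4M_rHM_h+(24+32n)M_rH^2M_d^2.\end{aligned}$$
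Since $24+32n\le120/\delta$, Lemma 2 gives $L_{\rho'}$-smoothness.

For $M_e=\infty$, truncate the episodes at length $\ell$. This changes the return, and hence $\rho_\delta(\theta)$, by at most $\gamma^\ell M_r$. The constants of the truncated problem are at most $L_\rho$ and $L_{\rho'}$, and they pass to the uniform limit. ∎

*Proof (Proposition 1).* Lemma 5 gives attainment, and (11) is the gradient formula. Next,
$$\rho_g(\theta)-\beta(g)\ge\rho_\delta(\theta)-\delta M_r\ge\rho(\theta)-2\delta M_r.$$
At any parameter $\vartheta$, concavity of $\tilde g$ gives
$$\Delta_{\tau v}\rho_{\tilde g}(\vartheta)\le\int\tilde g'(Q_\vartheta)\,(Q_{\vartheta+\tau v}+Q_{\vartheta-\tau v}-2Q_\vartheta)\,dx.$$
The integral is a finite sum, so Lemmas 3 and 2 show that $\rho_{\tilde g}-\frac{L_0}2\|\cdot\|^2$ is concave. Its tangent inequality at $\theta$, together with (11) and $|\rho_{\tilde g}-\rho_g|\le\delta M_r$, gives (5). ∎

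### A.5 Proof of Theorem 2

Let $\ell=\lceil H/2\rceil\le M_e$. There are two actions, and in every state the first has probability $\sigma(M_d\theta)$. This satisfies (A1) with $M_h=M_d^2/4$.

If the first action is chosen at all times $0,\dots,\ell-1$, the reward is $r_{\max}$ at every time from $\ell-1$ on. Otherwise the episode ends with return zero. The successful return $W$ satisfies $W\ge r_{\max}(H-\ell+1)\ge M_r/2$. CVaR at level $2^{-\ell}$ equals
$$\rho(\theta)=W\min\{1,(2\sigma(M_d\theta))^\ell\}.$$

Put $\tau=64\delta/(\ell M_d)$. Then $\rho(0)=\rho(\tau)=W$. Since $2\sigma(-x)\le e^{-x/2}$ and $32\delta\le1$,
$$\rho(-\tau)\le We^{-32\delta}\le W(1-16\delta).$$
Therefore
$$L\tau^2\ge|\Delta_\tau f(0)|\ge16\delta W-4\delta M_r\ge4\delta M_r.$$
The claim follows from $\ell\ge H/2$. ∎

## B Risk measures without convexity

### B.1 Proof of Theorem 3(i)

We discretize the return, insert a smooth function between two regularizations, and average over shifts of the grid. The insertion argument follows Kryštof [2018].

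*Discretization.* Put $\eta=\delta/2$ and $k=\lfloor3/\eta\rfloor$. Let $\mathcal U$ consist of the sequences $u\in[-\infty,\infty]^{\mathbb Z}$ for which there is a $j_0$ with $u_j=\infty$ for $j\le j_0$ and $u_j=-\infty$ for $j>j_0+k$. Define $\Phi(u)=\rho(Y)$, where $Y\in\eta\mathbb Z$ and
$$\mathbb P(Y\ge j\eta)=\sigma\big(\max_{i\ge j}u_i\big).$$
The variable $Y$ lies in an interval of length $3$, so a translate of it lies in $[-2,2]$.

Adding a constant $\tau$ to $u$ gives atoms of mass
$$\sigma(a+\tau)-\sigma(b+\tau)=\sigma(a+\tau)\,(1-\sigma(b+\tau))\,(1-e^{b-a}),\qquad a>b.$$
The logarithm of this mass has its first two $\tau$-derivatives in $[-1,1]$. These laws thus form a bandit policy class with $M_d=1$, and $\Phi$ is $K$-Lipschitz in $\tau$. Monotonicity then gives $|\Phi(u+y)-\Phi(u)|\le K\|y\|_\infty$.

Call $f:\mathcal U\to\mathbb R$ *admissible* if it is nondecreasing, satisfies this Lipschitz bound, and increases by $\eta$ when $u$ is shifted one place to the right. Then $\Phi$ is admissible.

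*Insertion.* Let $p=2+\log k$. In $\ell_p(\mathbb Z)$ we have [Ball et al., 1994]
$$\|x+y\|_p^2+\|x-y\|_p^2\le2\|x\|_p^2+2(p-1)\|y\|_p^2.$$
With $\lambda=K^2/(4\eta)$, put
$$\Phi^+(u)=\sup_{x\in\ell_p}\{\Phi(u+x)-\lambda\|x\|_p^2\},\qquad\Phi^-(u)=\inf_{x\in\ell_p}\{\Phi(u+x)+\lambda\|x\|_p^2\}.$$
Both functions are admissible, and $\Phi-\eta\le\Phi^-\le\Phi\le\Phi^+\le\Phi+\eta$. With $\Lambda=2(p-1)\lambda$, the norm inequality gives
$$\Delta_y\Phi^+\ge-\Lambda\|y\|_p^2,\qquad\Delta_y\Phi^-\le\Lambda\|y\|_p^2.$$

Let $\mathcal K$ be the set of admissible $f\le\Phi^-+\eta$ such that $\Delta_yf\ge-\Lambda\|y\|_p^2$ for all $y\in\ell_p$. It contains $\Phi^+-\eta$. Its pointwise supremum $\Phi^*$ belongs to $\mathcal K$ and satisfies $|\Phi^*-\Phi|\le\eta$.

For fixed $y$, the function
$$u\mapsto\tfrac12\big(\Phi^*(u+y)+\Phi^*(u-y)-\Lambda\|y\|_p^2\big)$$
also belongs to $\mathcal K$, by the bound on $\Delta_y\Phi^-$. It is therefore at most $\Phi^*$, and we conclude that $|\Delta_y\Phi^*|\le\Lambda\|y\|_p^2$. If $y$ has at most $k$ nonzero coordinates, then $\|y\|_p^2\le e^2\|y\|_\infty^2$, so
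$$|\Delta_y\Phi^*|\le8\Lambda\|y\|_\infty^2.\tag{13}$$

*Averaging.* For $X$ confined to an interval of length $2$, the sequence $u^X_j=\sigma^{-1}(\mathbb P(X\ge j\eta))$ lies in $\mathcal U$. Define
$$\rho^\sharp(X)=\frac1\eta\int_0^\eta\big(\omega+\Phi^*(u^{X-\omega})\big)\,d\omega.$$
The term $\Phi^*(u^{X-\omega})$ is monotone in $\omega$, and hence measurable. The integrand is $\eta$-periodic, so $\rho^\sharp(X+c)=\rho^\sharp(X)+c$. The functional is law invariant and stochastically monotone. It extends to a risk measure on all bounded $X$ by taking the supremum of $\rho^\sharp(Y)$ over stochastically smaller $Y$ of range at most $2$.

Since $\Phi(u^{X-\omega})$ is the risk of $X-\omega$ rounded down to the grid, $|\rho^\sharp(X)-\rho(X)|\le2\eta=\delta$ whenever $\|X\|_\infty\le1$.

Now fix $\omega$ and let $u(\theta)=u^{R^\theta-\omega}$. It has at most $k$ finite coordinates, and its infinite coordinates do not depend on $\theta$. By (6) and (12), on the finite coordinates,
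$$\|\dot u\|_\infty\le2M_eM_d,\qquad\|\ddot u\|_\infty\le2M_eM_h+6M_e^2M_d^2.$$
The Lipschitz bound and (13) give
$$\limsup_{\tau\to0}\tau^{-2}\,|\Delta_{\tau v}(\Phi^*\circ u)(\theta)|\le K\|\ddot u\|_\infty+8\Lambda\|\dot u\|_\infty^2.$$
This is at most $L$, because $\Lambda=(1+\log k)K^2/\delta\le K^2\log(17/\delta)/\delta$. Apply Lemma 2 and average over $\omega$. ∎

### B.2 Proof of Theorem 3(ii)

We embed the maximum of $k$ numbers in a risk measure. Smoothing the maximum in the sup norm is known to cost a factor $\log k$ (see Samakhoana and Grimmer [2025]), and we include a short argument for the form we need.

Let $a_j=1/(4j^2)$. Define $\phi$ on $(0,1]$ by
$$\phi(1)=0,\qquad-\phi'(s)=\sum_{j\ge1}4^j\,\mathbf 1\{|4^js-1|\le a_j\}.$$
The intervals in this sum are disjoint. Also $0\le\phi<1$ and $|s\phi'(s)|\le2$. Put
$$q_X(s)=\sup\{x:\mathbb P(X\ge x)\ge s\},\qquad\rho(X)=\sup_{0<s\le1}\{q_X(s)-\phi(s)\}.$$

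This is a risk measure. On a bandit, the probabilities under $\theta_1$ and $\theta_2$ differ by a factor of at most $e^c$, where $c=M_d\|\theta_1-\theta_2\|$. Hence $q_{R^{\theta_2}}(e^{-c}s)\ge q_{R^{\theta_1}}(s)$, and so $\rho(\theta_2)\ge\rho(\theta_1)-2c$. Thus $\rho$ is $2$-Lipschitz.

Let $\ell=\lfloor\log_4(1/\delta)\rfloor-2\ge1$ and $k=2^\ell$, so that $4\delta\le a_k$. Put $x_0=0$ and $x_j=\phi(4^{-j})$. For $y\in[-\frac12,\frac12]^k$, let $P_y$ be the law on $\{x_0,\dots,x_k\}$ with
$$P_y(X\ge x_j)=4^{-j}(1+y_j),\qquad1\le j\le k.$$
Its mass at $x_j$ is at least $4^{-j}/8$. If $\|y\|_\infty\le a_k$, then $\phi(4^{-j}(1+y_j))=x_j-y_j$, and therefore
$$\rho(P_y)=\max\{0,y_1,\dots,y_k\}.$$
Let $f(y)$ be the value of the approximating functional at $P_y$.

Label the coordinates by $z\in\{\pm1\}^\ell$. With independent uniform signs $\epsilon_i$ and $\tau=4\delta/\ell$, define
$$y^{(i)}_z=\tau\sum_{i'\le i}\epsilon_{i'}z_{i'},\qquad0\le i\le\ell.$$
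The largest coordinate of $y^{(\ell)}$ is always $4\delta$, so $\mathbb Ef(y^{(\ell)})-f(0)\ge2\delta$. The expected increment of $f$ at each step is half of an expected second difference. Hence there are $y$ with $\|y\|_\infty\le4\delta$ and $b\in\{\pm1\}^k$ such that
$$\Delta_{\tau b}f(y)\ge4\delta/\ell=\tau.$$

Consider the bandit with rewards $x_0,\dots,x_k$ and policy $\pi_\theta=P_{y+b\sin(\theta)/4}$. The first two derivatives of $\pi_\theta(j)$ are at most $\frac5{16}4^{-j}$ in absolute value. So (A1) holds with $M_d=3$ and $M_h=9$.

With $\theta_0=\arcsin(4\tau)\le2\pi\tau$, smoothness on this bandit gives $L\theta_0^2\ge\Delta_{\tau b}f(y)\ge\tau$. Therefore $L\ge\ell/(16\pi^2\delta)\ge\ell/(160\delta)$. ∎

## C Results for the applications

*Proof (Proposition 2).* For $M_e<\infty$, the second derivative of $\rho_g(\theta)$ along a unit vector is
$$\int\big(g'(Q)\ddot Q+g''(Q)\dot Q^2\big)\,dx.$$
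Its absolute value is at most
$$\kappa\int\big(h'(Q)+h'(1-Q)\big)\Big(|\ddot Q|+\frac{\dot Q^2}{Q(1-Q)}\Big)dx.$$
Apply Lemma 3 to the given rewards and to their negatives, and then apply Lemma 2. The case $M_e=\infty$ follows by truncation, as in Theorem 1. ∎

*Proof (Lemma 1).* Replacing $g$ by its chord on $[0,\alpha]$ is an affine map of $\mathcal G$ into itself, and it is continuous under pointwise convergence. The image of $\{\beta=0\}$ is therefore convex and sequentially compact, so it defines a penalty with values $0$ and $\infty$. The map changes $g$ by at most $g(\alpha)\le\delta$, and hence changes the risk by at most $2\delta\|X\|_\infty$. Theorem 1 now gives the first three claims.

Every $g$ in the image satisfies $g(s)\le s/\alpha$. By (2),
$$\bar g(s)\le\frac{n}{n+1}\cdot\frac s\alpha+\frac{s}{n+1}\le\frac s\alpha.$$
For $s\le\alpha$, taking $a=\sqrt{s/\alpha}$ in (3) gives $\tilde g(s)\le2\sqrt{s/\alpha}$. For $s>\alpha$ this bound is trivial. By concavity, $\tilde g'(s)\le\tilde g(s)/s\le2/\sqrt{\alpha s}$, so
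$$|\tilde g(s)-\tilde g(s')|\le\frac{4}{\sqrt\alpha}\,\big|\sqrt s-\sqrt{s'}\big|.$$
Taking the supremum over $g$,
$$|\hat\rho_m(\theta)-\rho_{\delta,\alpha}(\theta)|\le\frac4{\sqrt\alpha}\int_{-M_r}^{M_r}\Big|\sqrt{\hat Q(x)}-\sqrt{Q_\theta(x)}\Big|\,dx.$$

Before clipping, $\hat Q(x)$ is unbiased and has variance at most $M_sQ_\theta(x)/m$. Clipping does not increase its error. Thus, when $Q_\theta(x)>0$,
$$\mathbb E\Big(\sqrt{\hat Q(x)}-\sqrt{Q_\theta(x)}\Big)^2\le\frac{\mathbb E(\hat Q(x)-Q_\theta(x))^2}{Q_\theta(x)}\le\frac{M_s}m.$$
When $Q_\theta(x)=0$, we have $\hat Q(x)=0$ almost surely. The Cauchy–Schwarz inequality bounds the mean-square error by $(16/\alpha)(2M_r)^2M_s/m=C_1/m$. ∎
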